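# Attenuation and inflation of coefficients in misspecified logistic regression

Claude

*Autonomous unpublished manuscript*

Omitting a covariate that is independent of the fitted predictors is commonly said to shrink all coefficients of a logistic regression. For the Kullback-Leibler projection this is known for a single predictor and under Ruud's linearity condition. We show that it is false in general and find the exact size of the failure. In a balanced randomized trial with arbitrary covariates, the worst-case factor by which an omitted term $\xi$ inflates the treatment effect, measured on Yule's scale, is $(Ee^{\xi}Ee^{-\xi})^{1/2}$. We then prove that shrinkage does hold for any number of independent log-concave predictors, and for independent discrete predictors with moderate effects. This follows from a comparison principle which needs no model for the response. The principle also gives a counterpart of Ruud's theorem for independent log-concave predictors: under any increasing response function $q$, each ratio of a projected to a true coefficient lies between the smallest and the largest slope of $\operatorname{logit}q$. An analogous result holds for Cox regression.

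**Keywords: misspecification, omitted covariate, Kullback-Leibler projection, non-collapsibility, log-concavity, proportional hazards**

*AMS Subject Classification*: Primary 62J12, Secondary 60E15, 62N02

## 1. Introduction

Let $Y\in\{0,1\}$ depend on random predictors $X=(X_1,\dots,X_p)^T$ through

$$P(Y=1|X)=q(\beta_0+X^T\beta),\tag{1}$$

and suppose that the logistic function $q_L(u)=e^u/(1+e^u)$ is used in place of $q$. The maximum likelihood estimator then converges to the Kullback-Leibler (KL) projection

$$(\beta_0^*,\beta^*)=\operatorname{argmin}_{a,b}\,E\{\log(1+e^{a+X^Tb})-Y(a+X^Tb)\}.\tag{2}$$

A common source of such misspecification is a logistic model from which a term $\xi$, independent of $X$, has been left out. In this case

$$q(u)=Eq_L(u+\xi).\tag{3}$$

The usual account of (3) is that every coefficient is attenuated, that is, $0\le\beta_j^*/\beta_j\le1$. It goes back to the work of Gail, Wieand and Piantadosi [7] on randomized trials. It underlies the literature on unobserved heterogeneity and on the comparison of nested logistic models, see e.g. [11], [16].

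What has been proved is narrower. Neuhaus and Jewell [18] showed that log odds ratios computed from (3) are attenuated, and [23] gives exact formulae for a binary omitted variable. These results concern the function $q$, which is usually not logistic. They carry over to the fitted coefficient when $p=1$. They also carry over under Ruud's condition that $E(X|X^T\beta)$ is linear, because then $\beta^*=\eta\beta$ and the problem is one-dimensional ([21], [14]; see [5] for positivity of $\eta$). Approximations for normal covariates are given in [15]. For independent non-normal predictors, the bounds of [8] are additive and concern least squares.

Kubkowski and Mielniczuk [12] studied the supports $t$ and $t^*$ of $\beta$ and $\beta^*$. They observed attenuation numerically for normal predictors. They also asked for a quantitative description of the effects of omission, and for approximate proportionality of $\beta^*$ and $\beta$ beyond Ruud's condition. Attenuation of all coefficients implies $t^*\subseteq t$, and their Lemma 3.6 shows that this inclusion can fail for dependent predictors. The question is therefore natural for a predictor that is independent of the others, such as a randomized treatment. To our knowledge it has not been answered even when all predictors are independent.

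In Section 3.1 the covariates have arbitrary dimension and dependence, and the treatment is randomized in ratio 1:1. Suppose that the true logit is within $k$ of an affine function. Theorem 3.2 shows that the fitted and the Mantel-Haenszel treatment effects then agree, on Yule's scale, within a factor $e^{k}$, and that this factor is exact. Theorem 3.3 gives the exact worst-case inflation under (3). It exceeds one for every nondegenerate $\xi$ covered by the theorem, so attenuation is not a general law.

Section 3.2 treats independent predictors. Theorem 3.5 is a comparison principle: at a fixed prevalence, each fitted coefficient increases in absolute value with every marginal covariance. It implies that adding a predictor can only enlarge the other coefficients and their deviance contributions, whatever the true model is. Theorem 3.7 proves attenuation for an arbitrary omitted term. In Section 3.3 we prove the counterpart of Ruud's theorem and its version for Cox regression. Section 4 contains the extremal designs and further examples, and Section 5 concludes.

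## 2. Preliminaries

Throughout, the predictors have a finite nonsingular covariance matrix and $0<P(Y=1|X)<1$. The risk in (2) is then strictly convex and tends to infinity with $\|(a,b)\|$. Its minimizer is the unique solution of the normal equations

$$E\{(Y-q_L(\beta_0^*+X^T\beta^*))\,\ell(X)\}=0\quad\text{for every affine }\ell,\tag{4}$$

see [12], Section 2. Inequalities between vectors are understood coordinatewise.

We write $f=\operatorname{logit}q$. Under (3),

$$q(u)(1-q(u))=q'(u)+\operatorname{Var}q_L(u+\xi),\qquad\text{so that}\qquad0<f'\le1.\tag{5}$$

This is the pointwise attenuation of [18].

A random variable is called log-concave if it has a log-concave density. Normal, uniform, exponential, Laplace and logistic variables are examples. We use three known facts.

* The convolution of log-concave functions is log-concave [19].
* A nondegenerate weak limit of log-concave variables is log-concave [3].
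* If $Z_1,\dots,Z_p$ are independent and log-concave, then $E(Z_j|\sum_kZ_k=u)$ is nondecreasing in $u$ (Efron [6]).

The next three lemmas adapt classical ideas from total positivity [10], negative dependence [9], and the theory of submodular functions and gross substitutes [26], [2]. Call a function $\rho$ *upcrossing* if $\operatorname{sgn}\rho=\operatorname{sgn}h$ for some nondecreasing $h$.

LEMMA 2.1 *Let $\rho$ be upcrossing and $E\rho(U)=0$. The following inequalities hold whenever the expectations exist.*

*(a) $E\rho(U)e(U)\ge0$ for every nondecreasing $e$.*

*(b) $E\rho(U+\tau)\ge0$ if $U$ is log-concave and $\tau\ge0$.*

*(c) $EX_j\rho(U)\ge0$ if $U=X^T\beta$, $\beta\ge0$, and the $X_k$ are independent and log-concave.*

*Proof.* In (a) we may assume that $\rho(U)$ takes both signs. There is then a constant $c$ with $\rho(U)(e(U)-c)\ge0$, which gives the claim. Part (c) follows from (a) and Efron's theorem when $\beta_j>0$, and from independence when $\beta_j=0$.

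For (b), let $\varphi$ be the density of $U$. If $\rho(U)=0$ a.s., then $\rho\ge0$ to the right of the left endpoint of the support, and we are done. Otherwise $\rho$ changes sign at an interior point $u_0$ of the support. Put $c=\varphi(u_0-\tau)/\varphi(u_0)$. By log-concavity, $\varphi(u-\tau)-c\varphi(u)$ is nonpositive for $u<u_0$ and nonnegative for $u>u_0$. Its integral against $\rho$ equals $E\rho(U+\tau)$, which is therefore nonnegative. ■

LEMMA 2.2 *Let the $X_k$ be independent, $b\ge0$, $i\ne j$, and let $\varphi$ be positive and bounded. Assume that $\varphi_{ij}(y)=E\varphi(y+\sum_{k\ne i,j}b_kX_k)$ is log-concave. Then $\operatorname{Cov}(X_i,X_j)\le0$ under the law of $X$ reweighted by $\varphi(X^Tb)$.*

*Proof.* With respect to the original product law, the reweighted pair has density proportional to $\varphi_{ij}(b_ix+b_jy)$. For $x<x'$ the ratio $\varphi_{ij}(b_ix'+b_jy)/\varphi_{ij}(b_ix+b_jy)$ is nonincreasing in $y$. Hence the conditional mean of $X_j$ is nonincreasing in $X_i$. ■

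LEMMA 2.3 *Let $R$ be convex and $C^2$, with $\partial_i\partial_jR\le0$ for $i\neq j$ on the box $B=\{b:l\le b\le u\}$. If $\nabla R(l)\le0\le\nabla R(u)$, then $\nabla R$ vanishes at a point of $B$. If $R$ tends to infinity with $\|b\|$, the same holds for $B=\{b:b\ge l\}$ without the condition at $u$.*

*Proof.* Let $b$ minimize $R$ on $B$. If $\partial_jR(b)<0$, then $b_j=u_j$. Since $\partial_jR$ is nonincreasing in the other coordinates, this gives $\partial_jR(b)\ge\partial_jR(u)\ge0$, a contradiction. The case $\partial_jR(b)>0$ is excluded in the same way, using $l$. ■

## 3. Main results

### 3.1. *Arbitrary covariates*

We begin with an inequality that holds for every distribution of the predictors.

LEMMA 3.1 *Let $\mu=P(Y=1|X)$ and $\mu^*=q_L(\beta_0^*+X^T\beta^*)$. If $|\operatorname{logit}\mu-\ell(X)|\le k$ a.s. for some affine $\ell$, then*

$$E|\mu^*-\mu|\le(e^k-1)\,E\min\{\mu(1-\mu),\,\mu^*(1-\mu^*)\}.$$

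*Proof.* The case $k=0$ is trivial, so let $k>0$. Put

$$r=\mu^*-\mu,\qquad d=|\operatorname{logit}\mu^*-\operatorname{logit}\mu|,\qquad w=\min(\mu,\mu^*)\{1-\max(\mu,\mu^*)\}.$$

Then $|r|=w(e^d-1)$, and $w$ does not exceed the minimum in the statement. Applying (4) to the affine function $\operatorname{logit}\mu^*-\ell$, we get

$$E(|r|d)=E\{r(\ell-\operatorname{logit}\mu)\}\le kE|r|.$$

The function $(e^d-e^k)/(e^d-1)$ is concave in $d>0$. It vanishes at $d=k$, where its slope is $A=e^k/(e^k-1)$. Thus $e^d-e^k\le A(e^d-1)(d-k)$ for all $d\ge0$. Multiplying by $w$ and taking expectations gives

$$E|r|-(e^k-1)Ew\le A\,E\{|r|(d-k)\}\le0.\qquad■$$

Now let $T\in\{0,1\}$ be independent of $X$, with $P(T=1)=1/2$. For $i=0,1$ put

$$\mu_i=P(Y=1|T=i,X),\qquad\mu_i^*=q_L(\beta_0^*+\tau^*i+X^T\beta^*),$$

where the coefficients are those of the KL projection on $(T,X)$. The population Mantel-Haenszel log odds ratio is

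$$\tau_{MH}=\log\frac{E\mu_1(1-\mu_0)}{E\mu_0(1-\mu_1)}.$$

Its exponential is a weighted mean of the conditional odds ratios given $X$. In particular, $\tau_{MH}=\tau$ if they all equal $e^\tau$. Yule's coefficient is

$$Q(\tau)=\frac{e^\tau-1}{e^\tau+1},$$

and $Q(\tau)\sim\tau/2$ as $\tau\to0$.

THEOREM 3.2 *Suppose that $\operatorname{logit}P(Y=1|T,X)$ is a.s. within $k$ of an affine function of $(T,X)$. Then*

$$Q(\tau^*)=\gamma\,Q(\tau_{MH})\qquad\text{for some }\gamma\in[e^{-k},e^k].$$

*For every $k$, neither endpoint can be improved.*

*Proof.* Let $C(u,v)=u(1-v)+v(1-u)$, and set $c=EC(\mu_0,\mu_1)$ and $c^*=EC(\mu_0^*,\mu_1^*)$. By (4) and independence, $E\mu_i^*=E\mu_i$ for $i=0,1$. The fitted odds ratio is constant, so

$$Q(\tau^*)c^*=E(\mu_1^*-\mu_0^*)=E(\mu_1-\mu_0)=Q(\tau_{MH})c.\tag{6}$$

The partial derivatives of $C$ are bounded by 1 in absolute value on $[0,1]^2$. Moreover,

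$$u(1-u)+v(1-v)=C(u,v)-(u-v)^2\le C(u,v).$$

Lemma 3.1 for the predictors $(T,X)$ therefore gives

$$|c-c^*|\le E|\mu_0^*-\mu_0|+E|\mu_1^*-\mu_1|\le(e^k-1)\min(c,c^*).$$

Hence $\gamma=c/c^*$ lies in the stated interval. Sharpness is proved in Example 4.1. ■

The bound is multiplicative, so it remains informative for arbitrarily small treatment effects. It contains the known fact that $\tau^*=0$ when the treatment has no effect, cf. [22].

THEOREM 3.3 *Let $P(Y=1|T,X,\xi)=q_L(\beta_0+\tau T+X^T\beta+\xi)$ with $\tau\ne0$. Assume that the omitted term $\xi$ is nondegenerate and independent of $(T,X)$, and that*

$$\kappa=(Ee^{\xi}\,Ee^{-\xi})^{1/2}<\infty.$$

*Then*

$$0<Q(\tau^*)/Q(\tau)\le\kappa.$$

*For every such $\xi$, the supremum of this ratio over coefficients and distributions of $X$ equals $\kappa$, and $\kappa>1$. The supremum is approached with $\tau\to0$ and a single covariate taking four values.*

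*Proof.* The Schwarz inequality gives $\kappa>1$. By moving a constant from $\xi$ to $\beta_0$ we may assume that $Ee^\xi=Ee^{-\xi}=\kappa$.

As $q_L(u+\xi)$ is concave in $e^\xi$, Jensen's inequality yields $f(u)\le u+\log\kappa$. The same argument for $1-q$ yields $f(u)\ge u-\log\kappa$. Thus Theorem 3.2 applies with $k=\log\kappa$. By (5), every conditional log odds ratio given $X$, divided by $\tau$, lies in $(0,1]$. So does $\tau_{MH}/\tau$, and the bound follows. The statement about the supremum is proved in Example 4.1. ■

Both theorems hold for unequal allocation if each arm is weighted by the inverse of its probability, since the normal equations are then the same.

### 3.2. *Independent predictors*

We say that *condition (A) holds at $b$* if the following are true. The predictors are independent. Those which are not log-concave are bounded and satisfy

$$\prod_k\cosh(r_k/2)\le\frac32\qquad\text{or}\qquad\sum_kr_k^4\le c_0.\tag{7}$$

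Here $k$ runs over the predictors that are not log-concave, $r_k$ is the length of the range of $b_kX_k$, and $c_0$ is the absolute constant of the lemma below. The coefficients of log-concave predictors are unrestricted.

The first alternative in (7) admits, for instance, 19 binary predictors with odds ratios up to 1.5, or 350 with odds ratios up to 1.1. The second admits a linear predictor of arbitrarily large variance, provided that it consists of sufficiently weak effects.

LEMMA 3.4 *There is an absolute constant $c_0>0$ with the following property. If (A) holds at $b$, then $y\mapsto Eq_L'(y+\sum_{k\in S}b_k'X_k)$ is log-concave for every set $S$ and all $|b_k'|\le|b_k|$.*

The proof is in the Appendix.

From now on the predictors are centred. Put $\pi=EY$ and $m=\operatorname{Cov}(X,Y)$, and let $a(b)$ solve $Eq_L(a+X^Tb)=\pi$. After minimization over the intercept, the risk in (2) becomes $\Psi_\pi(b)-b^Tm$, where

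$$\Psi_\pi(b)=E\log(1+e^{a(b)+X^Tb})-\pi a(b).$$

Let $E_w$ and $\operatorname{Cov}_w$ refer to the law of $X$ reweighted by $w=q_L'(a(b)+X^Tb)$. Differentiation gives

$$\nabla a=-E_wX,\qquad\nabla\Psi_\pi=E\{Xq_L(a(b)+X^Tb)\},\qquad\nabla^2\Psi_\pi=Ew\cdot\operatorname{Cov}_w(X).\tag{8}$$

By independence, $\partial_j\Psi_\pi(b)$ has the sign of $b_j$ and vanishes when $b_j=0$. In particular, $\beta^*_j$ has the sign of $m_j$. We change the signs of the predictors so that $m\ge0$.

THEOREM 3.5 *Let the conditional distribution of $Y$ given $X$ be arbitrary, and let (A) hold at its projection $\beta^*$. For every $0\le m'\le m$ the equation $\nabla\Psi_\pi(b)=m'$ has a unique solution $b(m')$, and*

$$0\le m''\le m'\le m\quad\Longrightarrow\quad0\le b(m'')\le b(m')\le\beta^*.$$

Thus any change of the response that keeps its prevalence and moves its marginal covariances towards zero moves every fitted coefficient towards zero.

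*Proof.* By (8) and Lemmas 2.2 and 3.4,

$$\partial_i\partial_j\Psi_\pi(b)\le0\qquad(i\ne j)\tag{9}$$

for $0\le b\le\beta^*$. The gradient of $\Psi_\pi(b)-b^Tm'$ equals $-m'\le0$ at $0$ and $m-m'\ge0$ at $\beta^*$. Lemma 2.3 gives a solution between these two points, and it is unique by strict convexity. Repeating the argument for $m''$ on the box $0\le b\le b(m')$ proves monotonicity. ■

Let $\beta^*(S)$ be the KL projection on the predictors in $S$, extended by zeros, and let $R(S)$ be its risk.

COROLLARY 3.6 *Under the assumptions of Theorem 3.5:*

*(a) each $|\beta_j^*(S)|$ is nondecreasing in $S$;*

*(b) the gain $R(S)-R(S\cup\{j\})$ is nondecreasing over sets $S$ not containing $j$;*

*(c) if the penalty $\lambda\|b\|_1$ is added in (2), each coefficient moves monotonically towards zero as $\lambda$ increases.*

*Proof.* Since $\partial_j\Psi_\pi$ vanishes when $b_j=0$, we have $\beta^*(S)=b(m')$ with $m_j'=m_jI\{j\in S\}$. This proves (a). The sign property and the subgradient equations show that the penalized solution is $b(m')$ with $m_j'=(m_j-\lambda)_+$. This proves (c).

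For two sets $S,S'$, the coordinatewise maximum and minimum of $\beta^*(S)$ and $\beta^*(S')$ are supported in $S\cup S'$ and $S\cap S'$, respectively. By (9) the risk is submodular on the box $0\le b\le\beta^*$. Therefore

$$R(S\cup S')+R(S\cap S')\le R(S)+R(S'),$$

which is equivalent to (b). ■

Parts (a) and (b) are model-free counterparts, for any number of predictors, of the findings of Robinson and Jewell [20] on covariate adjustment. They also hold exactly for maximum likelihood estimates in a full factorial design, provided that the estimate in the largest model exists and satisfies (7). Indeed, the empirical distribution of such a design is a product distribution, and the proofs use the response only through $\pi$ and $m$.

THEOREM 3.7 *Assume (1) and (3), where $\xi$ has an arbitrary distribution, and let (A) hold at $\beta$. Then $\beta_j^*=\eta_j\beta_j$ with $0<\eta_j\le1$ for every $j$.*

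*Proof.* We may assume that $\beta\ge0$. Then $m_j$ has the sign of $\beta_j$, and (9) holds for $0\le b\le\beta$. By Lemma 2.3 it is enough to show that $\partial_j\Psi_\pi(\beta)\ge m_j$.

Let $G(y)=Eq_L(y+\sum_{k\ne j}\beta_kX_k)$. By Lemma 3.4 the density $G'$ is log-concave. Hence $J=G'\circ G^{-1}$ is concave, since $J'=(\log G')'\circ G^{-1}$. As in [13] and [18], Jensen's inequality gives

$$\frac{d}{dy}G^{-1}(EG(y+\xi))=\frac{EJ(G(y+\xi))}{J(EG(y+\xi))}\le1.$$

It follows that

$$\rho(x)=G(a(\beta)+\beta_jx)-EG(\beta_0+\beta_jx+\xi)$$

is upcrossing. Also $E\rho(X_j)=0$, by the definition of $a(\beta)$. Lemma 2.1(a) now yields $\partial_j\Psi_\pi(\beta)-m_j=EX_j\rho(X_j)\ge0$. ■

When the coefficients are unrestricted, log-concavity is exactly what (9) requires.

PROPOSITION 3.8 *Let $p\ge3$ and let the predictors be independent. Then (9) holds for all $\pi\in(0,1)$ and all $b\ge0$ if and only if every predictor is log-concave.*

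*Proof.* Sufficiency has been shown. For necessity, fix distinct $i,j,k$. Take $b_i=b_j=\delta$, $b_k=c>0$, and set the other coefficients to zero. Any intercept $a$ equals $a(b)$ for a suitable $\pi$.

Let $g(y)=Eq_L'(y+cX_k)$ and $v_i=\operatorname{Var}X_i$. As $\delta\to0$, dominated convergence gives

$$Ew\to g(a),\qquad\delta^{-1}EX_iw\to v_ig'(a),\qquad\delta^{-2}EX_iX_jw\to v_iv_jg''(a).$$

Thus $\delta^{-2}\operatorname{Cov}_w(X_i,X_j)\to v_iv_j(\log g)''(a)$, and $g$ must be log-concave. But $g$ is the density of $\varepsilon-cX_k$, where $\varepsilon$ is an independent logistic variable. So $X_k-\varepsilon/c$ is log-concave for all $c>0$, and we let $c\to\infty$. ■

### 3.3. *General response functions*

Say that a function has *slopes in* $[\lambda_-,\lambda_+]$ if all its difference quotients belong to this interval. The next theorem includes a treatment $T\in\{0,1\}$, independent of $X$, with any allocation ratio. Model (1) is obtained by taking $\tau=0$.

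THEOREM 3.9 *Let $X_1,\dots,X_p$ be independent and log-concave, and let*

$$P(Y=1|T,X)=q(\beta_0+\tau T+X^T\beta).$$

*If $f=\operatorname{logit}q$ has slopes in $[\lambda_-,\lambda_+]$, where $0\le\lambda_-\le\lambda_+\le\infty$, then*

$$\tau^*=\eta_0\tau,\qquad\beta_j^*=\eta_j\beta_j,\qquad\text{with }\eta_0,\eta_1,\dots,\eta_p\in[\lambda_-,\lambda_+].$$

*Proof.* By independence and (4), predictors with $\beta_j=0$ have $\beta_j^*=0$ and may be removed. If none remains, then $\tau^*=f(\beta_0+\tau)-f(\beta_0)$ and we are done. Otherwise we may assume that all $\beta_j>0$ and $\tau\ge0$. Put $U=X^T\beta$, which is log-concave.

Let $a_i(b)$ be the optimal intercept in arm $i$, and let $R(b)$ be the risk minimized over both intercepts. Up to a linear term, $R$ is a convex combination of two functions $\Psi_\pi$. It therefore satisfies (9) for all $b\ge0$.

At $b=\lambda\beta$ we have $\partial_jR=\sum_iP(T=i)\,EX_j\rho_i(U)$, where

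$$\rho_i(u)=q_L(a_i(\lambda\beta)+\lambda u)-q_L(f(\beta_0+\tau i+u)),\qquad E\rho_i(U)=0.$$

For $\lambda=\lambda_+<\infty$ the function $\rho_i$ is upcrossing, and for $\lambda=\lambda_-$ the function $-\rho_i$ is upcrossing. Lemma 2.1(c) gives

$$\nabla R(\lambda_-\beta)\le0\le\nabla R(\lambda_+\beta).$$

Hence $\lambda_-\beta\le\beta^*\le\lambda_+\beta$ by Lemma 2.3, whose last sentence covers the case $\lambda_+=\infty$.

It remains to bound $\tau^*=\Delta(\beta^*)$, where $\Delta=a_1-a_0$. The prevalence in arm 1 is at least that in arm 0, so $\Delta\ge0$. In arm $i$ the weight $w$ of (8) reweights the law of $X_j$ by $g_j(a_i+b_jX_j)$, where

$$g_j(y)=Eq_L'\Big(y+\sum_{k\ne j}b_kX_k\Big)$$

is log-concave. For $b\ge0$ the ratio $g_j(a_1+b_jx)/g_j(a_0+b_jx)$ is thus nonincreasing in $x$. So the weighted mean of $X_j$ is no larger in arm 1 than in arm 0, and (8) gives $\partial_j\Delta\ge0$. Consequently,

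$$\Delta(\lambda_-\beta)\le\tau^*\le\Delta(\lambda_+\beta).$$

At $b=\lambda_+\beta$, Lemma 2.1(b) applied to $\rho_0$ shows that

$$Eq_L(a_0+\lambda_+\tau+\lambda_+U)\ge Eq(\beta_0+\tau+U)=Eq_L(a_1+\lambda_+U).$$

Thus $\Delta(\lambda_+\beta)\le\lambda_+\tau$. The same argument for $-\rho_0$ gives $\Delta(\lambda_-\beta)\ge\lambda_-\tau$. ■

The interval does not depend on $p$, on the coefficients or on the prevalence. It cannot be narrowed, since for $\beta=0$ the ratio $\tau^*/\tau$ runs through all difference quotients of $f$. In particular, $t^*=t$ whenever $\lambda_->0$.

**Cox regression.** An omitted independent covariate is known to attenuate a single fitted coefficient in the Cox model [25]. For several fitted covariates, the corresponding result in [4] requires a sufficiently short follow-up. Our argument removes this restriction in the log-concave case.

Suppose that a survival time, after an increasing transformation, equals $Z=\varepsilon-X^T\beta$. Here $\varepsilon$ is independent of $X$ and has survival function $H$ and positive hazard $h$. The censoring time is independent of $(X,Z)$ and bounded above by an arbitrary constant $z_0$. Let $\nu\neq0$ be the subdistribution of the uncensored times.

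Write $E_{b,z}$ for expectation under the law of $X$ reweighted by $e^{X^Tb}H(z+X^T\beta)$. The population partial likelihood coefficient $\beta^*_{Cox}$ is the root of

$$\int\{E_{b,z}X-E(X|Z=z)\}\,\nu(dz)=0,\tag{10}$$

see [25].

THEOREM 3.10 *Let the predictors be independent and log-concave, with $Ee^{X^Tb}<\infty$ for all $b$. If $\log h$ has slopes in $[\lambda_-,\lambda_+]\subset[0,\infty)$, then (10) has a unique root, and*

$$\beta^*_{Cox,j}=\eta_j\beta_j\qquad\text{with }\eta_j\in[\lambda_-,\lambda_+].$$

*In particular, omitting an independent log-concave term $\xi$ from a Cox model attenuates every coefficient.*

*Proof.* Assume that $\beta\ge0$ and put $U=X^T\beta$. For $z\le z_0$ we have $0<H(z_0+U)\le H(z+U)\le1$, so we may differentiate under the integral. The left side of (10) is the gradient of a strictly convex function $R$ with Hessian $\int\operatorname{Cov}_{b,z}(X)\,\nu(dz)$.

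Reweighting by $e^{X^Tb}$ preserves independence and log-concavity. Moreover, $H$ is log-concave because $h$ is nondecreasing. By Lemma 2.2 the Hessian has nonpositive off-diagonal entries.

The law of $X$ given $Z=z$ is obtained with the weight $h(z+U)H(z+U)$. Normalize this weight and the weight $e^{\lambda U}H(z+U)$ to have mean one, and subtract the former from the latter. The difference is upcrossing in $U$ for $\lambda=\lambda_+$, and its negative is upcrossing for $\lambda=\lambda_-$. Lemmas 2.1(c) and 2.3 now give the first claim.

For an omitted term we have $H(u)=E\exp(-e^{u+\xi})$. Then $\varepsilon$ is a difference of independent log-concave variables, so $h$ is nondecreasing. Furthermore, $e^{-u}h(u)$ is the mean of $e^\xi$ under the weight $\exp(-e^{u+\xi})$, and this mean is nonincreasing in $u$. Hence $\log h$ has slopes in $[0,1]$. ■

The last statement covers gamma and lognormal frailties.

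## 4. Examples

*Example* 4.1 *Extremal designs.* Let $X$ be scalar and consider either of the models

(i) $\mu_i=q(X+\tau i)$, with $q$ as in (3) and $Ee^\xi=Ee^{-\xi}=c>1$;

(ii) $\operatorname{logit}\mu_i=X+\tau i-\operatorname{sgn}(X)\log c$, with $c=e^{k}$ or $c=e^{-k}$, $k>0$.

Let $\mu(x)$ be the response probability at $\tau=0$, and let $\dot\mu(x)$ be the derivative of $\mu_1$ in $\tau$ at $0$. In both models, using dominated convergence in (i),

$$\mu(-x)\sim1-\mu(x)\sim\dot\mu(\pm x)\sim ce^{-x},\qquad x\to\infty.$$

For large $M$ put $\eta=1-2M^{-2}\log c$ and $r(x)=\mu(x)-q_L(\eta x)$. Then

$$r(\mp M)\sim\pm(c-1)e^{-M},\qquad r(\mp M^2)\sim\pm(c-c^2)e^{-M^2}.$$

So $xr(x)$ has one sign at $\pm M$ and the opposite sign at $\pm M^2$. Let $X$ take these four values with probabilities proportional to $1/|xr(x)|$. Then $Er(X)=EXr(X)=0$. Thus for $\tau=0$ the projection is exactly $(\beta_0^*,\tau^*,\beta^*)=(0,0,\eta)$.

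The projection is continuous in $\tau$, so (6) gives

$$\lim_{\tau\to0}\frac{Q(\tau^*)}{Q(\tau)}=\lim_{\tau\to0}\frac{\tau^*}{\tau}=\frac{E\dot\mu(X)}{Eq_L'(\eta X)}.$$

Up to the common normalizing constant, the points $\pm M$ contribute asymptotically $2c/(M|c-1|)$ to the numerator and $2/(M|c-1|)$ to the denominator. The points $\pm M^2$ contribute $O(M^{-2})$ to each. The ratio therefore tends to $c$ as $M\to\infty$.

Model (i) completes the proof of Theorem 3.3. Model (ii), in which $\tau_{MH}=\tau$, completes that of Theorem 3.2.

In (i) the variables $T$, $X$ and $\xi$ are mutually independent, so independence alone is not enough in Theorems 3.7 and 3.9. The extremal designs have risks close to both 0 and 1. Overestimation in a similar situation, caused by measurement error, was noted in [24].

*Example* 4.2 *A normal omitted term.* Let $\xi\sim N(0,s^2)$. The Gaussian Poincaré inequality gives

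$$\operatorname{Var}q_L(u+\xi)\le s^2E\{q_L'(u+\xi)^2\}\le s^2q'(u)/4.$$

By (5), all ratios in Theorem 3.9 then lie in $[(1+s^2/4)^{-1},1]$. For unrestricted covariates the supremum in Theorem 3.3 is $e^{s^2/2}$, which is about 7.4 for $s=2$.

*Example* 4.3 *Misclassification and the probit model.* Suppose that a logistic response is misclassified with probabilities $\gamma_0,\gamma_1$, where $\gamma_0+\gamma_1<1$, cf. [17]. Then $q=\gamma_0+(1-\gamma_0-\gamma_1)q_L$. This is (3) with $\xi\in\{-\infty,0,\infty\}$, and (5) remains valid. Hence all coefficients in Theorem 3.9 are attenuated.

For $q=\Phi$ we have $f'=\phi/\Phi+\phi/(1-\Phi)$. This function is even, and it is convex because the inverse Mills ratio is convex. Its minimum is $\sqrt{8/\pi}\approx1.596$. Thus in Theorem 3.9 the familiar conversion factor of about 1.6 between probit and logit coefficients [1] is a lower bound for every coefficient.

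*Example* 4.4 *Dependent predictors.* Let $X=AZ$ in (1), where $A$ is invertible and the $Z_k$ are independent and log-concave. This includes all normal vectors, and finite autoregressive sequences with log-concave innovations and independent log-concave initial values.

The projection commutes with linear changes of predictors. Theorem 3.9 therefore gives $A^T\beta^*=DA^T\beta$, where $D$ is diagonal with entries in $[\lambda_-,\lambda_+]$. If $\beta\ne0$ and $0<\lambda_-\le\lambda_+<\infty$, then

$$\operatorname{Corr}(X^T\beta^*,X^T\beta)\ge\frac{2\sqrt{\lambda_-\lambda_+}}{\lambda_-+\lambda_+}.$$

To see this, average the inequality $D_{kk}^2+\lambda_-\lambda_+\le(\lambda_-+\lambda_+)D_{kk}$ with weights proportional to $(A^T\beta)_k^2\operatorname{Var}Z_k$. Then apply the arithmetic-geometric mean inequality to the left side. This is approximate proportionality, of the kind asked for in [12], for designs that may be far from satisfying Ruud's condition.

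## 5. Conclusion

Attenuation in multiple logistic regression depends on the distribution of the fitted predictors. With arbitrary covariates, an omitted independent term can inflate a randomized treatment effect, and Theorem 3.3 gives the exact worst case. With independent log-concave predictors inflation is impossible. The effect of any increasing response function on each coefficient is then confined to the range of slopes of its logit. The sign pattern (9) behind this also governs nested models, deviances, the Lasso path and Cox regression.

Some questions remain open. We have not found the exact infimum of the ratio in Theorem 3.3, nor its supremum for an unweighted fit with unequal allocation. Proposition 3.8 characterizes (9) rather than attenuation itself. In particular, we do not know whether Theorem 3.7 holds when (7) is replaced by a bound on $\max_kr_k$ alone.

## 6. Appendix

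Proof of Lemma 3.4.

*Proof.* Condition (7) is preserved when predictors are removed or coefficients are reduced. Log-concave summands can be added afterwards by convolution. It is thus enough to consider $g(y)=Eq_L'(y+\sum_kS_k)$, where the $S_k$ are independent and have ranges of lengths $r_k$ satisfying (7).

Let $(S_k')$ be an independent copy of $(S_k)$, and put

$$u=y+\tfrac12\sum_k(S_k+S_k'),\qquad d=\tfrac12\sum_k(S_k-S_k'),\qquad C=\cosh u,\qquad D=\cosh d.$$

We have $q_L'(u+d)\,q_L'(u-d)=K(d)/4$, where $K(d)=(C+\cosh d)^{-2}$. Differentiating this identity twice in $d$ and taking expectations gives

$$g(y)g''(y)-g'(y)^2=\tfrac18EK''(d).$$

Condition on the unordered pairs $\{S_k,S_k'\}$. Then $C\ge1$ is fixed, and $d=\sum_k\epsilon_kd_k$ with independent symmetric signs $\epsilon_k$ and $0\le d_k\le r_k/2$. It suffices to show that $EK''(d)\le0$ conditionally. All expectations below are conditional ones.

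Direct calculation gives

$$-\tfrac12K''(d)=\frac{3-2D}{(C+D)^3}+\frac{3(C-1)(D-1)}{(C+D)^4}\ge\frac{3-2D}{(C+3/2)^3}.\tag{11}$$

Since $ED=\prod_k\cosh d_k$, this settles the first alternative in (7).

For the second alternative take $c_0\le16$, so that $d_k\le1$, and let $v=\sum_kd_k^2$. If $v\le0.8$, then $ED\le e^{v/2}<3/2$ and (11) applies again. So assume that $v>0.8$. Below, $c_1,c_2,c_3$ are positive absolute constants.

Put $\psi(d)=\cosh d/(C+\cosh d)^3$. Differentiation shows that

$$-dK'(d)=2d\tanh(d)\,\psi(d),\qquad|(\log\psi)'|\le2,\qquad|K^{(4)}|\le c_1\psi.$$

With $x=d-\epsilon_kd_k$, the averages of $\epsilon_kd_kK'(d)$ and $d_k^2K''(d)$ over $\epsilon_k$ are, respectively,

$$\frac{d_k}2\int_{x-d_k}^{x+d_k}K''(z)\,dz\qquad\text{and}\qquad\frac{d_k^2}2\{K''(x-d_k)+K''(x+d_k)\}.$$

We bound their difference by the error of the trapezoidal rule and sum over $k$. This gives

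$$-vEK''(d)\ge2E\{d\tanh(d)\,\psi(d)\}-c_2\Big(\sum_kd_k^4\Big)E\psi(d).\tag{12}$$

Write $d=d'+d''$, where $d'$ is a partial sum with variance in $(0.8,1.8]$. The Paley-Zygmund inequality gives $P(|d'|>1/2)\ge1/12$, and Chebyshev's inequality gives $P(|d'|>7)\le1/24$. By symmetry, given $d''$, the event $\{|d|>1/2,\ |d'|\le7\}$ has probability at least $1/48$. On this event $\psi(d)\ge e^{-14}\psi(d'')$. On the other hand,

$$E\{\psi(d)|d''\}\le\psi(d'')\,Ee^{2|d'|}\le2e^{3.6}\psi(d'').$$

Hence $E\{d\tanh(d)\,\psi(d)\}\ge c_3E\psi(d)$. The right side of (12) is therefore nonnegative if $c_0$ is small enough. ■
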